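# On the Critical Growth of Step Sizes in the Relaxed Forward-Backward Method for Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed forward-backward method for the sum of a $\kappa$-cocoercive operator and a convex subdifferential in a Hilbert space, with a feasible starting point, step sizes $r_n$, relaxations $\alpha_n\in(0,1]$, and $t_n=\alpha_nr_n\le2\kappa$. We prove weak convergence when a solution exists, $\inf r_n>0$, $\sum t_n(2\kappa-t_n)=\infty$, and $r_{n+1}^2-r_n^2\le t_n(2\kappa-t_n)$ up to summable terms. The steps may therefore tend to infinity. The growth bound is sharp, including its constant: if $t_n=t<2\kappa$ and $r_n=c\sqrt{n+n_0}$, with $c^2>t(2\kappa-t)$ and $n_0$ large, the iterates tend to infinity in norm on a uniquely solvable variational inequality with a linear operator. On bounded sets, linearly growing steps give a gap of order $1/n$. However, no parameter sequence in the above range both improves the worst-case order $n^{-1/2}$ and always converges weakly to a solution.

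## 1. Introduction

Many problems in convex programming and equilibrium theory ask for a point $x$ of a real Hilbert space $\mathcal H$ such that

$$0\in Ax+Bx,\tag{1}$$

where $A$ is $\kappa$-inverse strongly monotone (cocoercive) and $B$ is maximal monotone. The standard method is forward-backward splitting [1, 2], whose relaxed form is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(I+r_nB)^{-1}(x_n-r_nAx_n).\tag{2}$$

Combettes [3] proved weak convergence for steps in a compact subset of $(0,2\kappa)$ and relaxations in a compact subset of $(0,1]$. Jiao and Wang [4, Theorem 7] showed that suitable relaxation allows steps of bounded variation to approach $2\kappa$. Combettes and Yamada [5] allowed relaxations close to $2-r_n/(2\kappa)$, and steps below $4\kappa$ are now known to be admissible (see [6] and its references). These arguments rest on Fejér monotonicity, which can fail for longer steps. For the continuous-time version of (2) with $B$ a subdifferential, Abbas and Attouch [7, Remark 4.3] asked whether a constant step needs any bound.

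Thus [4] suggests a question: how large can the steps be, and how fast can they grow, if the relaxation compensates for them? We study it for $B=\partial g$, which covers the variational inequalities and gradient projection methods considered in [4]. Put

$$t_n=\alpha_nr_n,\qquad \sigma_n=t_n(2\kappa-t_n).\tag{3}$$

We consider exact iterations with $x_0\in\operatorname{dom}g$, $0<\alpha_n\le1$, and $t_n\le2\kappa$. There are three main results.

- If a solution exists, $\inf r_n>0$, and $\sum\sigma_n=\infty$, then the one-sided condition $r_{n+1}^2\le r_n^2+\sigma_n$ implies weak convergence (Theorem 4).
- The term $\sigma_n$ in this condition cannot be replaced by $(1+\epsilon)\sigma_n$ for any $\epsilon>0$, since the iterates can then be unbounded (Theorem 8).
- For variational inequalities on bounded sets, parameters that always give weak convergence to a solution have worst-case gap at least of order $n^{-1/2}$ (Theorem 10). Other parameters attain $O(1/n)$ (Proposition 9).

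For constant $t_n<2\kappa$, these results classify the power-law steps that start at a sufficiently large index (Corollary 11). We do not claim that the growth condition is necessary for arbitrary irregular sequences. The counterexamples in Theorems 8 and 10 are infinite-dimensional.

Our main tool is the regularized gap function of Fukushima [8], who used it for line searches in the direction of (2). Line-search methods that adjust its parameter appear in [9, 10]. Its sum with a squared distance is a known Lyapunov function for projection flows [11]. The idea of building a convex set around a curve that keeps entering new directions comes from Hundal [12].

Section 2 contains two one-step estimates. Section 3 proves weak convergence and examines the hypotheses. Section 4 constructs the divergent orbit, and Section 5 applies the results to the projection method.

## 2. Preliminaries and Notation

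We write $\rightharpoonup$ for weak convergence and $P_C$ for the projection onto a nonempty closed convex set $C$. An operator $A:\mathcal H\to\mathcal H$ is *$\kappa$-inverse strongly monotone* ($\kappa$-ism), where $\kappa>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2\qquad(x,y\in\mathcal H).$$

Unless stated otherwise, $A$ is $\kappa$-ism and $B=\partial g$, with $g$ proper, convex, and lower semicontinuous. We set $J_r=(I+rB)^{-1}$ and $\Omega=(A+B)^{-1}(0)$. The set $\Omega$ is closed and convex.

For $x\in\operatorname{dom}g$ and $r>0$, define

$$p=J_r(x-rAx),\quad v=\frac{x-p}{r},\quad b=v-Ax,\quad \Delta=g(x)-g(p)-\langle b,x-p\rangle.\tag{4}$$

Then $b\in\partial g(p)$, so $\Delta\ge0$. The regularized gap function is

$$\Phi_r(x)=\sup_y\Big\{\langle Ax,x-y\rangle+g(x)-g(y)-\frac{\|x-y\|^2}{2r}\Big\}=\Delta+\frac r2\|v\|^2.\tag{5}$$

The second equality holds because the supremum is attained at $y=p$.

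In the next two lemmas, $0<\alpha\le1$, $t=\alpha r\le2\kappa$, $\sigma=t(2\kappa-t)$, and

$$x^+=(1-\alpha)x+\alpha p=x-tv\in\operatorname{dom}g.$$

**Lemma 1.** *For every $r'>0$,*

$$\Phi_{r'}(x^+)\le(1-\alpha)\Delta+\frac{r'}2\|v\|^2.$$

*Proof.* By convexity, $g(x^+)\le g(p)+\langle b,x^+-p\rangle+(1-\alpha)\Delta$. Also $g(y)\ge g(p)+\langle b,y-p\rangle$ for all $y$. Hence

$$g(x^+)-g(y)\le\langle b,x^+-y\rangle+(1-\alpha)\Delta.$$

Inserting this in (5) and maximizing over $y\in\mathcal H$ gives

$$\Phi_{r'}(x^+)\le(1-\alpha)\Delta+\frac{r'}2\|v+h\|^2,\qquad h=Ax^+-Ax.$$

Since $A$ is $\kappa$-ism, $-t\langle h,v\rangle\ge\kappa\|h\|^2$. Therefore $\|v+h\|^2\le\|v\|^2-(2\kappa/t-1)\|h\|^2\le\|v\|^2$. □

Suppose that $\Omega\ne\emptyset$. For $z,z'\in\Omega$, monotonicity of $B$ gives $\langle Az-Az',z-z'\rangle\le0$. Thus $A$ takes a single value $a^*$ on $\Omega$. Replacing $A$ by $A-a^*$ and $g$ by $g+\langle a^*,\cdot\rangle+\text{const}$ changes neither (2) nor $\Omega$. We may therefore assume that

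$$g\ge0,\qquad Az=0\ \text{ and }\ g(z)=0\quad(z\in\Omega).\tag{6}$$

**Lemma 2.** *Assume (6), let $z\in\Omega$, and put $W(x)=\frac12\|x-z\|^2+2\kappa g(x)$. Then*

$$\kappa\|Ax\|^2+g(x)\le\langle v,x-z\rangle+\Delta,\tag{7}$$

$$W(x^+)\le W(x)+t\Delta-\sigma\,\Phi_r(x)/r.\tag{8}$$

*Proof.* We have $\langle Ax,x-z\rangle\ge\kappa\|Ax\|^2$ and

$$\langle b,x-z\rangle\ge\langle b,x-p\rangle+g(p)=g(x)-\Delta.$$

Their sum is (7). Since $g\ge0$, it follows that

$$\tfrac12\|x^+-z\|^2\le\tfrac12\|x-z\|^2-t\kappa\|Ax\|^2+t\Delta+\tfrac12t^2\|v\|^2.$$

Convexity and the inequality $2\langle b,v\rangle\ge\|v\|^2-\|Ax\|^2$ give

$$g(x^+)\le g(x)-\alpha\Delta-t\langle b,v\rangle\le g(x)-\alpha\Delta-\tfrac t2\big(\|v\|^2-\|Ax\|^2\big).$$

Consequently, $W(x^+)\le W(x)+t\Delta-2\kappa\alpha\Delta-\frac\sigma2\|v\|^2$. As $2\kappa\alpha\ge\sigma/r$, this implies (8). □

**Lemma 3** (see [13, Section 2.2]). *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+\chi_n)a_n-c_n+\chi'_n$ and $\sum(\chi_n+\chi_n')<\infty$. Then $(a_n)$ converges and $\sum c_n<\infty$.*

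## 3. Weak Convergence Theorem

**Theorem 4.** *Let $A$ be $\kappa$-ism, $B=\partial g$, $\Omega\neq\emptyset$, and $x_0\in\operatorname{dom}g$. With the notation (3), assume that*

(C1) $0<\alpha_n\le1$ *and* $0<t_n\le2\kappa$;

(C2) $\underline r:=\inf_nr_n>0$;

(C3) $\sum_n\sigma_n=\infty$;

(C4) $r_{n+1}^2\le r_n^2+\sigma_n+\delta_n$, *where* $\delta_n\ge0$ *and* $\sum_n\delta_n<\infty$.

*Then the sequence (2) converges weakly to a point $x^*\in\Omega$, and $P_\Omega x_n\to x^*$ in norm.*

*Proof.* Assume (6), and let $v_n,\Delta_n$ be given by (4) at $(x_n,r_n)$. Put

$$q_n=\frac{\Phi_{r_n}(x_n)}{r_n}=\frac{\Delta_n}{r_n}+\frac{\|v_n\|^2}2,\qquad q_n'=q_n-\frac{\alpha_n\Delta_n}{r_n}\in[0,q_n],$$

$$\rho_n=r_n^2+\sigma_n+\delta_n-r_{n+1}^2\ge0.$$

We first construct a Lyapunov function. Lemma 1 with $r'=r_{n+1}$ gives

$$r_{n+1}^2q_{n+1}\le r_nr_{n+1}\frac{(1-\alpha_n)\Delta_n}{r_n}+r_{n+1}^2\frac{\|v_n\|^2}{2}.\tag{9}$$

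Both $r_{n+1}^2$ and $r_nr_{n+1}\le(r_n^2+r_{n+1}^2)/2$ are at most $r_n^2+\sigma_n+\delta_n-\rho_n/2$. Since $r_n^2q_n'=r_n^2q_n-t_n\Delta_n$, we obtain

$$r_{n+1}^2q_{n+1}\le r_n^2q_n-t_n\Delta_n+(\sigma_n+\delta_n)q_n-\tfrac12\rho_nq_n'.$$

For $z\in\Omega$, set

$$V_n(z)=\tfrac12\|x_n-z\|^2+2\kappa g(x_n)+r_n^2q_n.$$

Adding (8) yields

$$V_{n+1}(z)\le V_n(z)+\delta_nq_n-\tfrac12\rho_nq_n'.\tag{10}$$

As $q_n\le V_n(z)/\underline r^2$, Lemma 3 shows that $V_n(z)$ converges and $\sum\rho_nq_n'<\infty$. In particular, $(x_n)$ and $(r_n^2q_n)$ are bounded.

Next we show that $q_n\to0$. By (9) and $r_n^2\le r_{n+1}^2+\rho_n$,

$$q_{n+1}\le\max\{1,r_n/r_{n+1}\}\,q_n'\le q_n'+\rho_nq_n'/\underline r^2\le q_n+\rho_nq_n'/\underline r^2.$$

Thus $(q_n)$ and $(q_n')$ converge to a common limit $q$. If $q>0$, then $\sum\rho_n<\infty$, and (C3) forces $r_n\to\infty$. This contradicts the boundedness of $(r_n^2q_n)$. Hence $q=0$.

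It follows that $v_n\to0$ and $\Delta_n\le r_nq_n=(r_n^2q_n)^{1/2}q_n^{1/2}\to0$. By (7), $Ax_n\to0$ and $g(x_n)\to0$. If $x_{n_j}\rightharpoonup\bar x$, then $g(\bar x)=0$ by weak lower semicontinuity, and

$$\kappa\|Ax_{n_j}-A\bar x\|^2\le\langle Ax_{n_j}-A\bar x,x_{n_j}-\bar x\rangle\to0.$$

So $A\bar x=0$, and every weak cluster point lies in $\Omega$.

We finish by adapting the usual quasi-Fejér argument (cf. [4, Lemma 5]). Let $z_n=P_\Omega x_n$. For $m\ge n$, the projection inequality and (10) give

$$V_m(z_m)+\tfrac12\|z_n-z_m\|^2\le V_m(z_n)\le V_n(z_n)+\sum_{k\ge n}\delta_kq_k.$$

Hence $V_n(z_n)$ converges and $(z_n)$ is a Cauchy sequence. Let $x^*$ be its limit. For a weak cluster point $\bar x$, passing to the limit in $\langle x_n-z_n,\bar x-z_n\rangle\le0$ gives $\|\bar x-x^*\|^2\le0$. Thus $x_n\rightharpoonup x^*$. □

*Remark 5.* Steps of bounded variation with any positive limit satisfy (C2) and (C4). The unbounded choice $r_n=\kappa\sqrt{n+1}$, $\alpha_n=1/\sqrt{n+1}$ satisfies all four conditions.

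Condition (C3) is necessary under (C1). Take $\mathcal H=\mathbb C$, $g=0$, and $Ax=\lambda x$, where $|\lambda|=1/(2\kappa)$ and $\operatorname{Re}\lambda=\kappa|\lambda|^2$. Then $\Omega=\{0\}$ and $|x_{n+1}|^2=(1-\sigma_n/(4\kappa^2))|x_n|^2$. Together with Theorem 4, this example also shows that constant parameters $r>0$ and $\alpha\in(0,1]$ work for all solvable problems if and only if $\alpha r<2\kappa$.

*Remark 6.* Condition (C4) cannot be replaced by boundedness of the steps. Let $R$ be a quarter turn of $\mathbb R^2$, and for an integer $N\ge2$ put

$$\epsilon=\frac{\pi}{2N},\quad A=R+\epsilon I,\quad B=\operatorname{diag}(\epsilon,0),\quad\kappa=\frac{\epsilon}{1+\epsilon^2},\quad t_n=\epsilon.$$

Repeat periodically $N$ steps with $r_n=1$ followed by $2N$ steps with $r_n=3/\epsilon$. Then (C1)–(C3) hold, and each step is multiplication by $I-\epsilon(I+r_nB)^{-1}(A+B)$.

Let $M=\operatorname{diag}(1/4,1)$, so that $(MR)^2=-I/4$. As $N\to\infty$, the matrix of one period tends to

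$$e^{-\pi MR}e^{-\pi R/2}=(-2MR)(-R)=-2M.$$

This matrix has spectral radius $2$, so some orbits are unbounded for large $N$.

The hypothesis $B=\partial g$ cannot be weakened either, even for constant parameters.

**Proposition 7.** *Let $B$ be maximal monotone but not a convex subdifferential, and let $r>0$. There exist $\kappa>0$, an affine $\kappa$-ism operator $A$ for which $\Omega$ is a singleton, and $x_0\in\operatorname{dom}B$, such that (2) with $r_n=r$ and $\alpha_n=\alpha$ does not converge weakly for any $\alpha\in(0,2\kappa/r]$.*

*Proof.* Suppose that $J=J_r$ had zero circulation around every triangle. Then it would be a gradient, and its potential would be convex because $J$ is monotone. A nonexpansive gradient of a convex function is a proximity operator [14], so $B$ would be a subdifferential.

Hence some triangle, lying in an affine plane $w+E$, has nonzero circulation. The map $F(\xi)=P_EJ(w+\xi)$ is nonexpansive and monotone on $E$. By Rademacher's theorem and Green's formula, it has a nonsymmetric derivative $M$ at some point. We move $w$ so that this point is $0$.

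Since $M$ is monotone and nonsymmetric, $\det M>0$, and $\operatorname{tr}(MR)>0$ for one of the two quarter turns $R$ of $E$. Choose $\omega\ge3$ so that both eigenvalues of $\omega MR$ have real part greater than $1$. Put

$$z=Jw,\qquad Ax=\frac1r\big(x-w-\omega RP_E(x-z)\big),\qquad\kappa=\frac r{1+\omega^2}.$$

Then $A$ is strongly monotone and $\kappa$-ism, and $\Omega=\{z\}$. Take $x_0=J(w+\xi)$ with $F(\xi)\ne F(0)$. The vectors $\xi_n=P_E(x_n-z)$ satisfy $\xi_0\ne0$ and

$$\xi_{n+1}=T\xi_n,\qquad T\xi=(1-\alpha)\xi+\alpha\big(F(\omega R\xi)-F(0)\big).$$

We have $\|T\xi\|\ge(1-\alpha-\alpha\omega)\|\xi\|$ and $\alpha(1+\omega)<1$, so no $\xi_n$ vanishes. Both eigenvalues of $T'(0)$ have modulus greater than $1$. Thus $T$ increases a suitable norm near $0$, and $\xi_n\not\to0$.

If $(x_n)$ converged weakly, then $(\xi_n)$ and $J(x_n-rAx_n)=J(w+\omega R\xi_n)$ would converge in norm. By (2), $(x_n)$ would then converge in norm to a point of $\Omega$, forcing $\xi_n\to0$. This is a contradiction. □

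## 4. Divergence Theorem

When $g$ is the indicator function of $C$, problem (1) is the variational inequality

$$x^*\in C,\qquad\langle Ax^*,y-x^*\rangle\ge0\quad(y\in C),\tag{11}$$

and (2) is the relaxed projection method

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-r_nAx_n),\qquad x_0\in C.\tag{12}$$

The constant in (C4) is sharp already in this setting.

**Theorem 8.** *Let $0<t<2\kappa$ and $c>\sqrt{t(2\kappa-t)}$. There exist a separable Hilbert space, a bounded linear $\kappa$-ism operator $A$, and a closed convex set $C$ with the following properties. The unique solution of (11) is $0$. For every sufficiently large integer $n_0$, method (12) with*

$$r_n=c\sqrt{n+n_0},\qquad\alpha_n=t/r_n$$

*has a starting point $x_0\in C$ for which $\|x_n\|\to\infty$.*

*Proof.* Replacing $(A,r_n,\kappa,c)$ by $(tA,r_n/t,\kappa/t,c/t)$, we may assume that $t=1$. Then $c^2>\sigma:=2\kappa-1>0$.

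*Step 1: a candidate orbit.* Let $\mathcal H=L^2(\mathbb R;\mathbb C)$ with $\langle f_1,f_2\rangle=\operatorname{Re}\int\bar f_1f_2$. Let $A$ be multiplication by

$$\lambda(\xi)=\frac{1-e^{-2i\kappa\xi}}{2\kappa}=i\xi+\kappa\xi^2+O(\xi^3).$$

This operator is injective. It is $\kappa$-ism because $I-2\kappa A$ is an isometry.

The constants $s>0$, $\beta>1/4$, and $\nu,\nu'\in\mathbb R$ will be chosen below. For integers $m\ge1$, put

$$X_m(\xi)=m^\beta\exp\big(-\tfrac s2m\xi^2-i\mu_m\xi\big),\qquad\mu_m=m+2\nu\sqrt m+\nu'\ln m,$$

$$p_m=X_m+c\sqrt m\,(X_{m+1}-X_m),\qquad b_m=X_m-X_{m+1}-AX_m.$$

Then $\|X_m\|^2=\sqrt{\pi/s}\;m^{2\beta-1/2}\to\infty$, and

$$X_m-c\sqrt m\,AX_m=p_m+c\sqrt m\,b_m,\qquad X_{m+1}=X_m+\frac{p_m-X_m}{c\sqrt m}.\tag{13}$$

Fix an integer $m_0$ with $c\sqrt{m_0}\ge1$. We shall find $n_1\ge m_0$ such that, for all $n\ge n_1$,

$$\langle b_n,y\rangle\le\langle b_n,p_n\rangle\qquad\text{for every }y\in\{0,X_{m_0},p_1,p_2,\dots\}.\tag{14}$$

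This suffices. Indeed, let $C$ be the closed convex hull of the set in (14). By (13), $X_m\in C$ for $m\ge m_0$. By (14), $b_n$ is normal to $C$ at $p_n$, so $P_C(X_n-c\sqrt nAX_n)=p_n$ for $n\ge n_1$. Thus $x_n=X_{n+n_0}$ is an orbit of (12) whenever $n_0\ge n_1$. Finally, $0$ solves (11), and it is the only solution because $A$ is injective and constant on $\Omega$.

*Step 2: rescaling.* Write $\varepsilon=n^{-1/2}$, $h=\varepsilon(m-n)$, and $\xi=\varepsilon\eta$. Then $X_m(\xi)/X_n(\xi)=E(\varepsilon,h,\eta)$, where

$$E=(1+\varepsilon h)^\beta\exp\Big\{-\tfrac s2\varepsilon h\eta^2-i\eta\big[h+2\nu(\sqrt{1+\varepsilon h}-1)+\nu'\varepsilon\ln(1+\varepsilon h)\big]\Big\}.$$

Moreover, $b_n/X_n=\varepsilon^2Y$ and $p_m/X_n=Z$, where

$$Y(\varepsilon,\eta)=\frac{1-E(\varepsilon,\varepsilon,\eta)-\lambda(\varepsilon\eta)}{\varepsilon^2},$$

$$Z(\varepsilon,h,\eta)=E(\varepsilon,h,\eta)+c\sqrt{1+\varepsilon h}\int_0^1\partial_hE(\varepsilon,h+\tau\varepsilon,\eta)\,d\tau.$$

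Consequently,

$$\langle b_n,p_m\rangle=n^{2\beta-3/2}F(\varepsilon,h),\qquad F(\varepsilon,h)=\operatorname{Re}\int\overline YZ\,e^{-s\eta^2}d\eta.\tag{15}$$

Taylor expansion gives

$$E(\varepsilon,\varepsilon,\eta)=1-i\varepsilon\eta+\varepsilon^2\big(\beta-\tfrac{s+1}2\eta^2-i\nu\eta\big)+O(\varepsilon^3).$$

Thus $Y$ and $Z$ are smooth across $\varepsilon=0$, with

$$Y(0,\eta)=\tfrac{s-\sigma}2\eta^2+i\nu\eta-\beta,\qquad Z(0,h,\eta)=(1-ic\eta)e^{-ih\eta}.\tag{16}$$

On the region $|\varepsilon|<1/2$, $|\varepsilon h|<1/4$, the functions $Y,Z$ and each of their derivatives in $(\varepsilon,h)$ are bounded by $e^{s\eta^2/4}$ times a polynomial in $|h|$ and $|\eta|$. For $Y$, this follows from the integral form of Taylor's remainder. Hence $F$ is smooth on this region, and $|\partial_\varepsilon F|$ is bounded there by a polynomial in $|h|$. In particular,

$$\sup_{|h|\le\ln n}|F(n^{-1/2},h)-F(0,h)|\to0.\tag{17}$$

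*Step 3: the choice of $s$, $\beta$, and $\nu$.* Put

$$w=\frac c{\sqrt{2s}},\qquad K=\frac{s-\sigma}{4s},\qquad L=\frac\nu{\sqrt{2s}},\qquad u=\frac h{\sqrt{2s}}.$$

By (16) and the Fourier transform of a Gaussian,

$$\sqrt{s/\pi}\,F(0,h)=(-K\partial_u^2+L\partial_u-\beta)(1+w\partial_u)e^{-u^2/2}.$$

Choose $\nu$ so that $L=(\beta-3K)w$, and let $M=K+(3K-\beta)w^2$. The term linear in $u$ then cancels, leaving

$$\sqrt{s/\pi}\,F(0,h)=\big(M-\beta-Mu^2+Kwu^3\big)e^{-u^2/2}.\tag{18}$$

The hypothesis on $c$ says that $\rho:=1-\sigma/c^2$ is positive. Set $\beta=\frac14+\frac14\rho w^2$. Since $K=\frac14-\frac12(1-\rho)w^2$, we have

$$M-\beta=\tfrac14\rho w^2+O(w^4)\qquad(w\to0).$$

Fix $w>0$, and with it $s$, with $w$ so small that

$$0<K<M,\qquad Kw\le1,\qquad 0<M-\beta\le1,\qquad\sup_{u\ge1/w}(1+u^3)e^{-u^2/2}\le\frac{M-\beta}2.$$

The right side of (18) is then at most $(M-\beta)e^{-u^2/2}$ for $u\le1/w$, and at most $(M-\beta)/2$ for $u\ge1/w$. Therefore

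$$F(0,0)>0,\qquad\partial_hF(0,0)=0,\qquad\partial_h^2F(0,0)<0,\tag{19}$$

$$\sup_{|h|\ge h_0}F(0,h)<F(0,0)\qquad\text{for every }h_0>0.\tag{20}$$

*Step 4: the choice of $\nu'$.* This constant enters $E$ only through the factor $\exp(-i\nu'\eta\varepsilon\ln(1+\varepsilon h))$. Compared with $\nu'=0$, it changes $Z$ and $\partial_hZ$ by $O(\varepsilon^2)$, and it changes $Y$ by $i\nu'\eta\varepsilon+O(\varepsilon^2)$. It therefore leaves $F(0,\cdot)$ unchanged and adds

$$-\nu'\int\eta^2e^{-s\eta^2}d\eta$$

to $\partial_\varepsilon\partial_hF(0,0)$. Choose $\nu'$ so that this mixed derivative vanishes. Then

$$\partial_hF(\varepsilon,0)=O(\varepsilon^2).\tag{21}$$

*Step 5: proof of (14).* By (15) and (19),

$$\langle b_n,p_n\rangle\sim F(0,0)\,n^{2\beta-3/2}>0.\tag{22}$$

This settles $y=0$. For $y=p_m$ with $m\ne n$, we have $|h|\ge\varepsilon$, and we distinguish three ranges.

By (19) and (21), there are $h_0,c_1,c_2>0$ such that, for small $\varepsilon$ and $|h|\le h_0$,

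$$F(\varepsilon,h)-F(\varepsilon,0)\le c_1\varepsilon^2|h|-c_2h^2.$$

This is negative for $\varepsilon\le|h|\le h_0$ once $n$ is large.

For $h_0\le|h|\le\ln n$ and large $n$, (17) and (20) give $F(\varepsilon,h)<F(\varepsilon,0)$.

Finally, let $|m-n|\ge\sqrt n\ln n$. Each of $\langle b_n,p_m\rangle$ and $\langle b_n,X_m\rangle$ is a combination of at most six integrals

$$\int e^{-s\ell\xi^2/2-id\xi}\,d\xi=\sqrt{\frac{2\pi}{s\ell}}\;e^{-d^2/(2s\ell)},\qquad m+n\le\ell\le m+n+2.$$

The coefficients are bounded by a constant times a fixed power of $m+n$, and

$$d=m-n+O\big(|\sqrt m-\sqrt n|+1\big).$$

Hence $|d|\ge|m-n|/2$ for large $n$. The quantity $(m-n)^2/(m+n)$ is at least $(\ln n)^2/3$ if $m\le2n$, and at least $(m+n)/9$ if $m>2n$. Both inner products are therefore $O(n^{-j})$ for every $j$, uniformly in this range of $m$. Comparison with (22) proves (14) for the remaining $p_m$ and for $X_{m_0}$. □

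## 5. Application

We now consider (11) on a bounded set $C$ of diameter $D>0$. The accuracy of a point $x\in C$ is measured by the gap

$$G(x)=\sup_{y\in C}\langle Ax,x-y\rangle.$$

The order $G=O(1/n)$ can be obtained by Halpern's anchored iteration [15]. Method (12) also attains it, with no anchor, if the steps grow linearly. The weights and the final recursion below are those of the Frank–Wolfe method; see [16, 17] for related analyses of monotone variational inequalities.

**Proposition 9.** *Let $A$ be $\kappa$-ism, $\alpha_n=2/(n+2)$, and $r_n=\kappa(n+2)$. Then (12) satisfies*

$$G(x_n)\le\frac{2D^2}{\kappa(n+1)}\qquad(n\ge1).$$

*Proof.* For $x\in C$, the quantity

$$\Phi_r(x)+\frac{D^2}{2r}=\sup_{y\in C}\Big\{\langle Ax,x-y\rangle+\frac{D^2-\|x-y\|^2}{2r}\Big\}$$

is nonincreasing in $r$ and is at least $G(x)$. Let $\Psi_n$ be its value at $(x_n,r_n)$. Lemma 1 with $r'=r_n$ and the bound $r_n\|v_n\|\le D$ give

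$$\Psi_{n+1}\le(1-\alpha_n)\Delta_n+\frac{r_n}2\|v_n\|^2+\frac{D^2}{2r_n}\le(1-\alpha_n)\Psi_n+\frac{\alpha_nD^2}{r_n}.$$

Thus $(n+1)(n+2)\Psi_{n+1}\le n(n+1)\Psi_n+2D^2/\kappa$. Summing proves the claim. □

Any such acceleration is incompatible with guaranteed convergence of the iterates. Fix $\kappa$ and the sequences $(\alpha_n)$, $(r_n)$. A *bounded problem* consists of a $\kappa$-ism operator on a separable Hilbert space, a bounded closed convex set $C$ of diameter $D>0$, and a point $x_0\in C$. Let $\Gamma_n$ be the supremum of $G(x_n)/D^2$ over all bounded problems.

**Theorem 10.** *Assume (C1), and suppose that (12) converges weakly to a solution for every bounded problem. Then*

(i) $\liminf_n\sqrt n\,\Gamma_n>0$;

(ii) *if $(r_n)$ is nondecreasing, then $r_n=O(\sqrt n)$.*

*Proof.* Suppose that (i) or (ii) fails. We construct a bounded problem whose orbit does not converge weakly.

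*Step 1: a family of problems.* Write the points of $\mathcal H=\mathbb R\times\ell^2(\mathbb C)$ as $(s,\zeta)$, where $\zeta=(\zeta^k)_{k\ge1}$. Let $\zeta^+$ and $\zeta^-$ be the parts of $\zeta$ with even and odd indices. Put

$$C=\big\{(s,\zeta):(s-1)^2+\|\zeta^+\|^2\le9,\ \ (s+1)^2+\|\zeta^-\|^2\le9\big\},$$

$$A(s,\zeta)=\big(0,(\lambda_k\zeta^k)_k\big),\qquad|\lambda_k|=\omega_k\in\Big(0,\frac1{4\kappa}\Big],\qquad\operatorname{Re}\lambda_k=2\kappa\omega_k^2.$$

Then $A$ is $\kappa$-ism. Since $C$ contains the unit ball, $G(x)\ge\|Ax\|$. In particular, every solution has $\zeta=0$.

Start from $(0,\zeta_0)$ with $\|\zeta_0\|\le1$, and write $x_n=(s_n,\zeta_n)$ and $x_n-r_nAx_n=(s_n,\xi_n)$. By the Lagrange multiplier rule, the projection of the latter point is

$$\Big(\frac{s_n+\mu_n^+-\mu_n^-}{1+\mu_n^++\mu_n^-},\ \theta_n^+\xi_n^++\theta_n^-\xi_n^-\Big),\qquad\theta_n^\pm=\frac1{1+\mu_n^\pm}.\tag{23}$$

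Here $\mu_n^\pm\ge0$, and a multiplier vanishes unless its constraint is active. By induction, $s_n$ and the first coordinate in (23) lie in $[-1,1]$. Hence

$$\mu_n^\pm>0\quad\Longrightarrow\quad\theta_n^\pm\|\xi_n^\pm\|\ge2.\tag{24}$$

Put $\beta_n^\pm=1-\alpha_n(1-\theta_n^\pm)\in[\theta_n^\pm,1]$. With the sign determined by the parity of $k$, we have $\zeta_{n+1}^k=(\beta_n^\pm-\theta_n^\pm t_n\lambda_k)\zeta_n^k$. Since $|1-t_n\lambda_k|\le1-\kappa t_n\omega_k^2$, it follows that

$$\big(\beta_n^\pm-2\kappa\theta_n^\pm t_n\omega_k^2\big)|\zeta_n^k|\le|\zeta_{n+1}^k|\le\big(1-\kappa\theta_n^\pm t_n\omega_k^2\big)|\zeta_n^k|.\tag{25}$$

Thus $\|\zeta_n\|\le1$, and (24) gives $\theta_n^\pm\ge(1+r_n/\kappa)^{-1}$. Also, the $n$th iteration map is Lipschitz with constant $1+r_n/\kappa$, whatever the $\omega_k$ are.

*Step 2: the induction.* Begin with $\omega_1=1/(4\kappa)$ and $\zeta_0=0$. At stage $k\ge2$ we choose $\omega_k$, the coordinate $\zeta_0^k$, and a time $n_k$, leaving the later coordinates equal to zero. We require that $\|\zeta_0\|<1$, that $n_2<\dots<n_k$, and that

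$$|s_{n_j}-(-1)^j|<\tfrac12\qquad(2\le j\le k).\tag{26}$$

We describe stage $k$ for even $k$; the odd case is symmetric. Let $\bar\omega=\min_{j<k}\omega_j$. By hypothesis, the orbit from the previous stage converges weakly to a solution. So there is a time $m$, later than all the previous $n_j$, such that

$$\sum_{j<k}|\zeta_m^j|<\kappa\bar\omega/16.\tag{27}$$

Set $\zeta_0^k=\epsilon>0$. By the Lipschitz bound, we can fix $\epsilon$ so small that $\|\zeta_0\|<1$, (27), and the previous inequalities (26) remain valid for every choice of $\omega_k$.

If $\mu_n^->0$, then (24) gives $\theta_n^-r_n\sum_{j\text{ odd}}\omega_j|\zeta_n^j|\ge1$. By (25), the nonincreasing sum $\sum_{j<k}|\zeta_n^j|$ then drops by at least $\kappa\bar\omega\alpha_n$. By (27), the $\alpha_n$ with $n\ge m$ and $\mu_n^->0$ have sum at most $1/16$. Formula (23) also gives

$$1-s_{n+1}\le\beta_n^+(1-s_n)+2\alpha_n\mathbf 1_{\{\mu_n^->0\}}.$$

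Consequently,

$$0\le1-s_n\le2\Pi_n+\tfrac18,\qquad\Pi_n=\prod_{m\le j<n}\beta_j^+\qquad(n\ge m).$$

The stage is complete once we find $\omega_k$ and $n_k>m$ with $\Pi_{n_k}\le1/8$.

*Step 3: the choice of $\omega_k$.* Take $\omega_k=1/(4\kappa\sqrt N)$ with $N>m$, and suppose that $\Pi_n>1/8$ for all $n\ge m$. The left factor in (25) is at least $\beta_n^+(1-1/(4N))$. Hence

$$|\zeta_N^k|\ge c_0:=\frac{3\epsilon}{32}\prod_{j<m}(1+r_j/\kappa)^{-1},$$

and $c_0$ does not depend on $N$.

If (i) fails, this is impossible for a suitable $N$, because $D^2\Gamma_N\ge G(x_N)\ge c_0/(4\kappa\sqrt N)$.

If (ii) fails, choose $N$ so that $r_N\omega_kc_0\ge128$ and $10/\sqrt N\le c_0/16$. By hypothesis $\zeta_n^k\to0$, so there is a first $n>N$ with $|\zeta_n^k|<c_0/16$. Since the point (23) lies in $C$, we have $\theta_j^+|\xi_j^k|\le3$, and thus

$$\theta_j^+r_j\omega_k|\zeta_j^k|\le4\qquad\text{for all }j.$$

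For $N\le j<n$, this bound, the inequality $r_j\ge r_N$, and (25) give

$$\theta_j^+\le\tfrac12,\qquad\beta_j^+\le1-\tfrac12\alpha_j,\qquad|\zeta_{j+1}^k|\ge\beta_j^+|\zeta_j^k|-2\alpha_j/\sqrt N.$$

As $\Pi_n>1/8$, we get $\sum_{N\le j<n}\alpha_j\le2\ln8<5$. Therefore $|\zeta_n^k|\ge c_0/8-10/\sqrt N\ge c_0/16$, a contradiction. In either case the stage can be completed.

The starting points of the successive stages converge in norm. By the Lipschitz bound, the orbit of their limit satisfies $|s_{n_j}-(-1)^j|\le1/2$ for all $j\ge2$. This orbit does not converge weakly, contrary to the hypothesis. □

Combining the three theorems settles the case of power laws.

**Corollary 11.** *Let $0<t<2\kappa$ and $c,\gamma>0$. Put $r_n=c(n+n_0)^\gamma$ and $\alpha_n=t/r_n$, where the integer $n_0$ is sufficiently large in terms of $\kappa,t,c,\gamma$. The following are equivalent.*

(i) *In every Hilbert space, (12) converges weakly to a solution for every solvable problem (11) with $A$ $\kappa$-ism and for every $x_0\in C$.*

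(ii) *Either $\gamma<1/2$, or $\gamma=1/2$ and $c^2\le t(2\kappa-t)$.*

*Proof.* For large $n_0$, conditions (C1)–(C3) hold, with $\sigma_n=t(2\kappa-t)$. The difference $r_{n+1}^2-r_n^2$ tends to $0$ if $\gamma<1/2$ and equals $c^2$ if $\gamma=1/2$. Thus (ii) implies (C4), and Theorem 4 gives (i). If $\gamma=1/2$ and $c^2>t(2\kappa-t)$, then (i) fails by Theorem 8. If $\gamma>1/2$, it fails by Theorem 10(ii). □
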